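# Self-Consistent Autocovariance Least Squares for Kalman Filters with Wrong Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autocovariance least squares (ALS) is often applied to inaccurate models, in the belief that the fitted noise covariances absorb the model error. We ask how far the resulting filter can be from the best tuning of the same model. We work in steady state, with exact autocovariances, an observable model and a positive definite innovation spectrum, and we put no bound on the model error. One ALS pass can lose an arbitrary factor in innovation variance, and so can the true covariances. We therefore study self-consistent gains, which ALS returns unchanged. For a single-output model of order $n$, with $n+1$ lags and a noise cross-covariance allowed, the self-consistent gain loses at most the factor $\binom{2n}{n}$, and this constant is sharp. With $L$ lags, with or without cross-covariance, the worst single-output factor is $\Theta(L^{2n})$ for fixed $n$. With full state measurement, two lags and cross-covariance, the sharp factor against a filter with closed-loop matrix $F$ is $1+\|F\|^2$. If in addition the data are open-loop and the model is power-bounded, a multiplicative bound holds for the state prediction error itself. For any number of outputs, a reweighted self-consistency equation always has a solution, and no solution has larger innovation variance than the nominal filter.

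## I. Introduction

A Kalman filter needs a dynamic model and a set of noise covariances. Data-driven designs often identify the model first, and then fit the covariances to the innovations of a preliminary filter. Because the identified model is never exact, the second step fits model error as well as noise. This article determines what that step can guarantee when the model error is not small.

### A. Related Works

Methods that tune a filter from its innovations fall into two groups.

*Correlation methods* go back to Mehra [2]. ALS [3] and its semidefinite form [4] match the innovation autocovariances by least squares, and [5] allows correlated process and measurement noise. Their theory assumes correct dynamics. Their benefit under mismatch has been observed in process control [6] and in data assimilation [7]. Hu, Lyu, Duan, Shi and Shi [1] combine ALS with system identification, and state error bounds that vanish as the model becomes exact.

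*Prediction error methods* minimize the innovation variance directly. With correct dynamics and suitable observability, this cost has no spurious stationary gains [8], [9]. The effect of mismatch is listed as open in [9]. Under mismatch, optimized covariances can outperform the true ones [10].

The closest mathematical work concerns pseudo-linear regression and moment problems. Cantor and Findley [11] study a misspecified first-order moving average. They show, under a stability condition, that pseudo-linear regression cancels the lag-one residual correlation, and they report that its limit can be suboptimal. Vau and Bourlès [12] describe the bias of such schemes, including schemes with filtered regressors. Whitening finitely many lags is a covariance extension problem. Its solvability was established by degree theory [13], [15], and its scalar case is convex [14]. We borrow both ideas.

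We know of no earlier bound, valid for model errors of arbitrary size, that compares a correlation-tuned filter with the best tuning of the same model.

### B. Motivations

Remark 4 of [1] argues that ALS covariances are preferable to the true ones when the model is inaccurate. The robot example there supports this, with a mean squared error of about $0.018$ against $1.038$. Yet Table II of [1] shows a dependence on the nominal covariances from which ALS starts. These observations raise three questions.

1. Is the ALS filter always at least comparable to the filter that uses the true covariances?
2. If the output of ALS is fed back until it reproduces itself, how good is the resulting gain?
3. How does the answer depend on the number of lags?

### C. Contributions

All results concern steady-state prediction with exact autocovariances, under Assumptions 1 and 2 below.

1. The first answer is negative, even for scalar systems (**Proposition 1**). For any number of outputs, however, a reweighted equation gives a gain whose innovation variance is at most the nominal one (**Theorem 1**).
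2. For the shortest window, with cross-covariance and equal observability indices, we find the exact worst-case loss of a self-consistent gain against each competing gain (**Theorem 2**). For one output and a rational spectrum, damped unconstrained ALS converges to this gain (**Proposition 2**). With full state measurement, open-loop data and a power-bounded model, we also bound the ratio of state prediction errors (**Theorem 4**).
3. For one output and fixed order $n$, the worst loss with $L$ lags is $\Theta(L^{2n})$. This includes the semidefinite program of [1] (**Theorem 3**).

Section II sets up the problem, Section III introduces self-consistency, and Section IV gives the performance bounds. Section V contains examples and Section VI concludes. Proofs are in the Appendix.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The symbol $\zeta$ denotes both the unit delay and a point of the unit circle, and $\int$ is the average over that circle. A process with autocovariances $h_j$ has spectral density $\Phi$ if $h_j=\int\zeta^{-j}\Phi$. A *cosine polynomial* is a real, even trigonometric polynomial.

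## II. Problem Formulation

### A. System Model

The data may come from a plant of any order,
$$x_{k+1}=Ax_k+Bu_k+\omega_k,\qquad y_k=Cx_k+\nu_k, \tag{1}$$
with $y_k\in\mathbb R^p$ and uncorrelated white noises $\omega,\nu$. The designer holds a model $(\hat A,\hat B,\hat C)$ of order $n$, which need not be related to (1), and runs the predictor
$$\hat x_{k+1}=\hat A\hat x_k+\hat Bu_k+Kz^K_k,\qquad z_k^K=y_k-\hat C\hat x_k. \tag{2}$$
Put $F_K=\hat A-K\hat C$, and let $\mathcal S$ be the set of gains for which $F_K$ is Schur stable.

**Assumption 1.** $(\hat A,\hat C)$ is observable.

Subtracting two copies of (2) gives, for $K,K'\in\mathcal S$,
$$z^K=T_{K,K'}z^{K'},\qquad T_{K,K'}=I+\zeta\hat C(I-\zeta F_K)^{-1}(K'-K). \tag{3}$$
Here $T_{K,K'}^{-1}=T_{K',K}$ and $\det T_{K,K'}=\det(I-\zeta F_{K'})/\det(I-\zeta F_K)$.

### B. Data and the ALS Problem

**Assumption 2.** For some $K\in\mathcal S$, the steady-state innovation $z^K$ is zero-mean and stationary, with a continuous positive definite spectral density $\Phi_K$.

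By (3), this then holds for every $K\in\mathcal S$. The assumption permits data collected under feedback, as in [1], and our upper bounds do not use the form (1). Write
$$h_j(K)=E\{z^K_{k+j}(z_k^K)^T\},\qquad J(K)=\operatorname{tr}h_0(K).$$

Suppose that the model were exact, with joint noise covariance $N=\begin{bmatrix}Q&S\\S^T&R\end{bmatrix}$. The autocovariances would then be
$$g_0=\hat CX\hat C^T+R,\qquad g_j=\hat CF_K^{j-1}M\quad(j\ge1), \tag{4}$$
where
$$X=F_KXF_K^T+[I,-K]N[I,-K]^T,\qquad M=F_KX\hat C^T+S-KR.$$
A gain $K\in\mathcal S$ is the *Kalman gain of $N$* when $M=0$ and $g_0\succ0$. ALS with window $L$, started from $K$, solves
$$\min_{N\in\mathcal N}\ \sum_{j=0}^{L-1}\|h_j(K)-g_j(K,N)\|_F^2. \tag{5}$$
We consider two cones $\mathcal N$:

- $\mathcal N_0=\{N\succeq0:S=0\}$, the closure of the feasible set in [1].
- $\mathcal N_1=\{N\succeq0\}$, which allows a cross-covariance as in [5].

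The second is natural under mismatch, because model error enters both equations through the same state and so correlates the effective noises.

### C. Problem of Interest

For a gain $K_*$ produced by ALS, we seek bounds $J(K_*)\le\kappa J(K)$, $K\in\mathcal S$, in which $\kappa$ does not depend on the plant. The competitor $K$ may use the true covariances, or it may be tuned with full knowledge of the plant.

## III. The Self-Consistent ALS-Based Kalman Filter

### A. Limits of a Single Pass

Let $K_{\rm true}$ be the Kalman gain computed from the model and the true noise covariances.

**Proposition 1.** Fix $L\ge2$ and $\kappa>0$. Each of the following occurs for some scalar stable plant and model, with $u=0$, $C=\hat C=1$ and $|A-\hat A|$ arbitrarily small.

1. $J(K_{\rm true})>\kappa\inf_{\mathcal S}J$.
2. One pass of (5) over $\mathcal N_0$, started from positive nominal covariances, gives a gain $K_1$ with $J(K_1)>\kappa J(K_{\rm true})$.

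*Proof:* Appendix B.

### B. Self-Consistency

**Definition 1.** A gain $K\in\mathcal S$ is *self-consistent* if it is the Kalman gain of a minimizer of (5) started from $K$.

**Lemma 1.** Under Assumptions 1 and 2, $K\in\mathcal S$ is self-consistent for $\mathcal N_1$ if and only if
$$\sum_{j=1}^{L-1}(\hat CF_K^{j-1})^Th_j(K)=0. \tag{6}$$

*Proof:* Appendix C.

We also use a reweighted form of (6), whose weights are frozen at a nominal gain $K_0\in\mathcal S$. Call $K\in\mathcal S$ *anchored at $K_0$* if
$$\sum_{j=1}^{\infty}(\hat CF_{K_0}^{j-1})^Th_j(K)=0. \tag{7}$$

### C. Computing the Gain for One Output

Let $p=1$, $c_K=\det(I-\zeta F_K)$ and $a=\det(I-\zeta\hat A)$. By (3), the function $\Psi=|c_K|^2\Phi_K$ does not depend on $K$. Define
$$\varphi_N=bNb^*,\qquad b=[\,\zeta\hat C\operatorname{adj}(I-\zeta\hat A),\ a\,].$$
This is a cosine polynomial of degree at most $n$. Under the model, $c_Kz^K=b\,[\omega^T,\nu]^T$. Hence
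$$h_j(K)=\int\zeta^j\frac{\Psi}{|c_K|^2},\qquad g_j(K,N)=\int\zeta^j\frac{\varphi_N}{|c_K|^2}. \tag{8}$$
By observability, $K$ is the Kalman gain of $N$ exactly when $\varphi_N=\sigma^2|c_K|^2$ with $\sigma>0$. Every $\varphi_N>0$ determines one such gain, by spectral factorization and pole placement.

**Algorithm 1 (damped ALS, $p=1$).** Start from $N$ with $\varphi_N>0$, for example positive definite nominal covariances. Fix $t\in(0,1]$ and repeat:

1. Compute the Kalman gain $K$ of $N$.
2. Run (2) to obtain $h_0(K),\dots,h_n(K)$.
3. Solve (5) with $L=n+1$ over all symmetric matrices, giving $\hat N$.
4. Replace $N$ by $(1-t)N+t\hat N$.

**Proposition 2.** Let Assumptions 1 and 2 hold, with $p=1$, $L=n+1$ and $\Psi$ rational. There is exactly one self-consistent gain for $\mathcal N_1$. For each starting point there is $t_0>0$ such that, for $t\le t_0$, Algorithm 1 is well defined and its gains converge to that gain.

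*Proof:* Appendix D.

**Remark 1.** Once (8) is noted, existence and uniqueness follow from [14]. What Proposition 2 adds is that damped ALS descends the convex functional of [14] and stays away from the stability boundary.

## IV. Performance Analysis

### A. Anchored Gains and the Shortest Window

**Theorem 1.** Under Assumptions 1 and 2, for every $K_0\in\mathcal S$ there is a gain anchored at $K_0$. Every such gain $K_*$ satisfies
$$J(K_*)=J(K_0)-E\|z_k^{K_0}-z_k^{K_*}\|^2. \tag{9}$$
Moreover, for every $K\in\mathcal S$,
$$J(K_*)\le\big(1+\|\hat CY\hat C^T\|\big)J(K), \tag{10}$$
where $Y=F_{K_0}YF_{K_0}^T+(K-K_0)(K-K_0)^T$.

*Proof:* Appendix E.

Ordinary ALS with the shortest window is a special case. Suppose that
$$n=p\ell\quad\text{and}\quad[\hat C;\hat C\hat A;\dots;\hat C\hat A^{\ell-1}]\ \text{is invertible}. \tag{11}$$
This covers every observable single-output model ($\ell=n$). It also covers $\hat C=I$ ($\ell=1$), the measurement structure of both examples in [1]. Under (11) there is a deadbeat gain $K_d$ with $F_{K_d}^\ell=0$ (Appendix A). Thus
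$$D_K:=T_{K_d,K}=I+D_1\zeta+\dots+D_\ell\zeta^\ell$$
is a polynomial. Put $\kappa(K)=\|I+\sum_{j=1}^\ell D_jD_j^T\|$.

**Theorem 2.** Let Assumption 2 and (11) hold, with $L=\ell+1$ and the cone $\mathcal N_1$. Self-consistent gains exist, and each of them satisfies
$$J(K_*)\le\kappa(K)\,J(K)\qquad\text{for all }K\in\mathcal S. \tag{12}$$
In particular:

- If $\hat C=I$, then $\kappa(K)=1+\|F_K\|^2$.
- If $p=1$, then $\kappa(K)=\int|c_K|^2$, and
$$J(K_*)\le\binom{2n}{n}\inf_{K\in\mathcal S}J(K). \tag{13}$$

These constants are sharp for every such model whose matrix $\hat A$ has no eigenvalue on the unit circle. For no $K$ can the constant in (12) be lowered, nor can the constant in (13), even if the data are restricted to stable plants (1).

*Proof:* Appendix F.

**Remark 2.** The constants do not involve the plant, the noise levels or the size of the model error. For a scalar model the loss is at most $2$, whereas both tunings in Proposition 1 have unbounded loss. The plants that prove sharpness may have higher order than the model.

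### B. Effect of the Window Length

For longer windows, or with active constraints, a self-consistent gain need not cancel any autocovariance. A uniform bound still holds for one output.

**Theorem 3.** Let Assumptions 1 and 2 hold, with $p=1$, $L\ge n+1$, and either cone $\mathcal N_0$ or $\mathcal N_1$.

1. A self-consistent gain exists.
2. Every self-consistent gain satisfies
$$J(K_*)\le\Big(\frac{24\,nL^3}{L-n}\Big)^n\inf_{K\in\mathcal S}J(K).$$
3. If $L\ge n+2$, there are a stable model of order $n$, a stable plant and a self-consistent gain with
$$J(K_*)>\frac1{(n!)^2}\Big(\frac{L-1}{2\pi}\Big)^{2n}J(K_d).$$

Thus, for fixed $n$, the worst loss over models, data and self-consistent gains is $\Theta(L^{2n})$.

*Proof:* Appendix G.

**Remark 3.** With an exact model, extra lags only add valid equations. With a wrong model, they weaken what self-consistency certifies. Part 3 concerns the worst fixed point, and we do not claim that an iteration is attracted to it.

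### C. State Prediction Error

Let $P_K$ be the true steady-state covariance of $x_k-\hat x_k$. If $C=\hat C=I$, then $J(K)=\operatorname{tr}P_K+\operatorname{tr}R$, so (12) says little when $P_K$ is much smaller than $R$. The next result removes the noise floor.

**Assumption 3.** $\hat C=I$ and $y_k=x_k+\nu_k$, where $\nu$ is white with covariance $R\succ0$. The model residual $d_k=x_{k+1}-\hat Ax_k-\hat Bu_k$ is zero-mean, stationary, and uncorrelated with the whole sequence $\nu$.

For example, this holds for open-loop data from a stable plant (1) with $C=I$ and an independent white input.

**Theorem 4.** Let Assumptions 2 and 3 hold. Let $K_*$ be self-consistent for $L=2$ and $\mathcal N_1$, and let $K\in\mathcal S$. Suppose that
$$\|R^{-1/2}\hat A^jR^{1/2}\|\le\beta\quad(j\ge0),\qquad\|R^{-1/2}F_KR^{1/2}\|\le\beta.$$
Then
$$\operatorname{tr}(R^{-1}P_{K_*})\le400\,n\beta^6\operatorname{tr}(R^{-1}P_K).$$

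*Proof:* Appendix H.

**Remark 4.** The condition on $F_K$ follows from the one on $\hat A$ whenever $K$ is the Kalman gain for the true $R$, some $Q\succeq0$ and $S=0$. Indeed, then $F_K=\hat AR(X+R)^{-1}$. In this setting, self-consistent ALS is therefore never worse than the true covariances by more than a fixed factor. By Example A below, it can be better by an arbitrary factor.

## V. Examples

The three examples are analytic. The first illustrates the benefit of self-consistency. The other two show that hypotheses of Theorems 3 and 4 cannot be dropped.

### A. A Slow State

Take a scalar plant with $R=1$ and $\operatorname{var}x=(1-\hat A)^{-2}$. Let $A\uparrow1$, and then let $\hat A\uparrow1$. For a fixed closed-loop pole $F$, the limits are
$$J=\frac1{(1-F)^2}+\frac2{1+F},\qquad h_1=\frac1{(1-F)^2}-\frac{1-F}{1+F}.$$
The only zero of $h_1$ in $(-1,1)$ is $F=0$, which also minimizes $J$ and gives $J=3$. In the same limit $J(K_{\rm true})\to\infty$ (Appendix B).

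### B. Two Outputs and a Long Window

Let $\hat C=I_2$, let $\hat A$ be stable, and use $\mathcal N_1$ with $m=L-1\ge3$. For $\alpha=2\pi/m$ and $s>0$, put
$$G=\begin{bmatrix}\cos\alpha&s\sin\alpha\\-s^{-1}\sin\alpha&\cos\alpha\end{bmatrix}.$$
Then $\sum_{j=0}^{m-1}G^j=0$. Since $|\det(I-G)|\le4$ and $\|I-G\|\ge s\sin\alpha$, some unit vector $v$ has $\|(I-G)v\|\le4/(s\sin\alpha)$.

For $0<r<1$, choose $K_*$ with $F_{K_*}=rG$. Put $E_r=-\sum_{j=1}^mr^{2j-1}(G^T)^{j-1}vv^T$, which tends to zero as $r\to1$. Give $z^{K_*}$ the positive definite density
$$\frac{1-r^2}{|1-r\zeta|^2}vv^T+E_r\zeta+E_r^T\zeta^{-1}+(2\|E_r\|+1-r)I,$$
which comes from a stable plant (Appendix A). Then (6) holds. As $r\to1$, we have $J(K_*)\to1$ and $J(K_d)\to\|(I-G)v\|^2$. Since $s$ is arbitrary, the loss is unbounded for every $L\ge4$. For $L=2$, Theorem 2 gives $J(K_*)\le J(K_d)$.

### C. A Double Integrator

Take $R=I_2$ and
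$$\hat A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad K(s)=\begin{bmatrix}s&0\\s^2&0\end{bmatrix},\qquad H=\begin{bmatrix}-1&1\\-1&0\end{bmatrix}.$$
With $U_s=\operatorname{diag}(1,s)$ we have $F_{K(s)}=U_s(I+sH)U_s^{-1}$, which is stable for small $s>0$. The error covariance due to $\nu$ is $V_s=U_s(sV^0+O(s^2))U_s$, where
$$HV^0+V^0H^T+\mathbf 1\mathbf 1^T=0,\qquad\mathbf 1=(1,1)^T.$$
This equation gives $V^0_{11}=1$. Hence $\Gamma=K(s)-F_{K(s)}V_s=O(s^2)$.

Let $\xi$ be a first-order moving average, independent of $\nu$, with lag-one covariance $\Gamma$ and a positive definite density of size $O(s^2)$. Set $d_k=\xi_{k+1}-F_{K(s)}\xi_k$. Then $h_1(K(s))=\Gamma+F_{K(s)}V_s-K(s)=0$. So $K(s)$ is self-consistent, and $\operatorname{tr}P_{K(s)}\ge s-O(s^2)$.

Compare it with $K(t)$, where $t=s^{3/2}$. The error of $K(t)$ due to $d$ is
$$\xi+\zeta(I-\zeta F_{K(t)})^{-1}(K(s)-K(t))\xi.$$
Because $U_t^{-1}(K(s)-K(t))=O(s^{1/2})$, the second term has variance $O(s\cdot s^2/t)$. Thus $\operatorname{tr}P_{K(t)}=O(s^{3/2})$, and the ratio of state errors diverges as $s\to0$. Theorem 4 therefore fails without power-boundedness.

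## VI. Conclusion

A single ALS pass carries no uniform guarantee under model mismatch. A self-consistent gain does, for one output with any window of at least $n+1$ lags, and under (11) with the shortest window and cross-covariance. The constants in Theorem 2 and the exponent in Theorem 3 are sharp. The constants in Theorems 3 and 4 are not optimized. We have not treated finite samples or the posterior state error, and we have proved convergence of an iteration only for one output and the shortest window.

## VII. Appendix

### A. Preliminaries

*Realization.* Suppose that $\hat A$ has no eigenvalue on the unit circle. Let $K\in\mathcal S$, and let $\Phi$ be a real rational density that is finite and positive definite on the circle. With $G=I+\zeta\hat C(I-\zeta\hat A)^{-1}K$, the density $G\Phi G^*$ has the same properties. Subtract a small multiple of $I$ to serve as measurement noise, and realize a delayed stable spectral factor of the remainder. This gives a stable plant (1), with $u=0$, for which $\Phi_K=\Phi$.

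*Deadbeat gain.* Assume (11), and define $E$ by $\hat C\hat A^jE=0$ for $j<\ell-1$ and $\hat C\hat A^{\ell-1}E=I$. The columns of $E,\hat AE,\dots,\hat A^{\ell-1}E$ form a basis. For $K_d=\hat A^\ell E$, the matrix $F_{K_d}$ maps each block to the next and the last block to zero. So $F_{K_d}^\ell=0$.

The matrix in (11) stays invertible when $\hat A$ is replaced by any $F_K$. Since $D_j=\hat CF_{K_d}^{j-1}(K-K_d)$, the map $K\mapsto(D_1,\dots,D_\ell)$ is an affine bijection. Also $\det D_K=\det(I-\zeta F_K)$.

### B. Proof of Proposition 1

In the scalar case $z^K=(1-\hat A\zeta)(1-F_K\zeta)^{-1}y$. The Kalman gain of $(Q,R)$ is $\hat AX/(X+R)$, where $X=\hat A^2XR/(X+R)+Q$. For $0<\hat A<1$ this implies $X\ge Q$ and $X^2/(X+R)\le Q$. So the gain tends to zero if $Q\to0$ while $R$ stays in a compact subset of $(0,\infty)$.

1) Fix $\hat A$, and take $R=1$ and $Q=(1-A^2)(1-\hat A)^{-2}$. As $A\uparrow1$, we get $K_{\rm true}\to0$ and $J(K_{\rm true})\to1+(1-\hat A)^{-2}$. For $K=\hat A$ we get $J(K)\to2+\hat A^2<3$. Now take $\hat A$ near $1$.

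2) Fix $A\in(0,1)$, and take $Q=1-A^2$, $R=1-A$ and $\hat A\in(A,1)$. Start from $K=0$, so that $h_0=2-A$ and $h_j=A^j$. The solution of (5) is
$$\hat X=\frac{\sum_{j=1}^{L-1}(A\hat A)^j}{\sum_{j=1}^{L-1}\hat A^{2j}}\in(0,1),\qquad\hat Q=(1-\hat A^2)\hat X,\qquad\hat R=2-A-\hat X.$$
As $\hat A\uparrow1$ we get $K_1\to0$, and Fatou's lemma gives $\liminf J(K_1)\ge\operatorname{var}y>1$.

For the true covariances, $X\ge Q\ge R$, so $0\le F_{K_{\rm true}}\le1/2$. Therefore
$$J(K_{\rm true})\le4E(y_k-\hat Ay_{k-1})^2\to16(1-A).$$
Take $A$ near $1$. By continuity, the strict inequality persists for a small positive nominal process covariance. ∎

### C. Proof of Lemma 1

By (4), every fitted sequence lies in the linear space
$$\mathcal V=\{(\Sigma,\hat CM,\dots,\hat CF_K^{L-2}M):\Sigma=\Sigma^T,\ M\in\mathbb R^{n\times p}\}.$$
Parametrize $N$ by the covariance blocks $(\tilde Q,\tilde S,R)$ of $(\omega-K\nu,\nu)$. This congruence preserves $\mathcal N_1$, and gives $X=F_KXF_K^T+\tilde Q$ and $M=F_KX\hat C^T+\tilde S$. The linear map from symmetric matrices to $\mathcal V$ is therefore onto, and hence open.

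For $\Sigma\succ0$, choose $\tilde Q=\epsilon I$, $\tilde S=-F_KX\hat C^T$ and $R=\Sigma-\hat CX\hat C^T$. Since $X=O(\epsilon)$, this covariance is positive definite for small $\epsilon$. It is mapped to $(\Sigma,0,\dots,0)$. So the image of $\mathcal N_1$ contains a neighborhood of that point in $\mathcal V$.

If $K$ is self-consistent, its fit has this form. The fit is then the orthogonal projection of $(h_0,\dots,h_{L-1})$ onto $\mathcal V$, which gives (6). Conversely, under (6) the projection is $(h_0,0,\dots,0)$. It is attained by $N=[K;I]\,h_0\,[K;I]^T$, whose Kalman gain is $K$. ∎

### D. Proof of Proposition 2

On positive cosine polynomials of degree at most $n$, consider the strictly convex functional of [14],
$$\mathcal J(\varphi)=\int(\varphi-\Psi\log\varphi).$$
By (8), $\sigma^2|c_K|^2$ is a stationary point exactly when $h_0(K)=\sigma^2$ and $h_1(K)=\dots=h_n(K)=0$. By Lemma 1 and observability, the last $n$ conditions are equivalent to self-consistency. This proves uniqueness. Existence will follow from convergence.

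Write $\varphi=\varphi_N$ and $\hat\varphi=\varphi_{\hat N}$. By (8), step 3 fits exactly, and $\hat\varphi$ is the orthogonal projection of $\Psi$, in $L^2(1/\varphi)$, onto the trigonometric polynomials of degree at most $n$. Since $\Psi$ is analytic near the circle, Cauchy's formula bounds the divided differences of $\Psi$ and $\zeta^n\Psi$ of each fixed order, uniformly over nodes on the circle.

*The projections are uniformly bounded.* The function $\Psi-\hat\varphi$ has at least $2n+1$ zeros. Otherwise a trigonometric polynomial of degree at most $n$ would share its sign, contradicting orthogonality. So $\zeta^n\hat\varphi$ interpolates $\zeta^n\Psi$ at $2n+1$ points, and Newton's formula bounds it independently of $\varphi$.

*There is $\eta>0$ such that $\hat\varphi>\frac12\min\Psi$ wherever $\varphi\le\eta\max\varphi$.* The projection is unchanged by scaling $\varphi$, so let $\max\varphi=1$. Write $\varphi=\sigma^2\prod_{i=1}^n|\zeta-\lambda_i|^2$ with $|\lambda_i|<1$. Then $\sigma^2\ge4^{-n}$.

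Let $s_i$ be a point of the circle nearest to $\lambda_i$, so that $|\zeta-s_i|\le2|\zeta-\lambda_i|$. Comparing $\hat\varphi$ with the Hermite interpolant of $\Psi$ at $s_1,\dots,s_n$ shows that $\int(\Psi-\hat\varphi)^2/\varphi$ is bounded uniformly in $\varphi$. If no $\eta$ existed, we could pass to limits $\varphi,\hat\varphi,s$ with $\varphi(s)=0$ and $\hat\varphi(s)\ne\Psi(s)$. The limiting integral would be infinite, contradicting Fatou's lemma.

*Descent.* We have $\mathcal J(\varphi)\ge\max\varphi/(2n+1)-(\int\Psi)\log\max\varphi$. So on the initial sublevel set, $\max\varphi$ lies in an interval $[m_1,m_2]$ with $m_1>0$. Choose $\epsilon>0$ below the initial $\min\varphi$, with $2\epsilon\le\min(\eta m_1,\frac12\min\Psi)$.

Put $f=\hat\varphi-\varphi$. It is uniformly bounded, and it is positive wherever $\varphi\le2\epsilon$. Hence all sufficiently small steps preserve $\varphi\ge\epsilon$. By orthogonality, the derivative of $\mathcal J$ along $f$ is $-\int f^2/\varphi$. The second derivative along the step is at most $m_2\epsilon^{-2}(\max\Psi)\int f^2/\varphi$. For all $t$ below a fixed threshold, therefore,
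$$\mathcal J(\varphi+tf)\le\mathcal J(\varphi)-\frac t2\int\frac{f^2}{\varphi}.$$
The iterates stay in a compact set of positive polynomials, and $f\to0$. Every limit point is thus the unique stationary point. Continuity of spectral factorization gives convergence of the gains. ∎

### E. Proof of Theorem 1

Write $F_0=F_{K_0}$, $z=z^{K_*}$ and $h_j=h_j(K_*)$. Condition (7) says that
$$\sum_{j\ge1}\operatorname{tr}\big[(\hat CF_0^{j-1}M)^Th_j\big]=0\qquad\text{for all }M\in\mathbb R^{n\times p}. \tag{14}$$

*The bounds.* By (3), $z^{K_0}_k-z_k=\sum_{j\ge1}\hat CF_0^{j-1}(K_*-K_0)z_{k-j}$. So (14) gives $E\{z_k^T(z_k^{K_0}-z_k)\}=0$, which proves (9).

Let $T=T_{K_0,K}=\sum_iT_i\zeta^i$, and put $w_k=\sum_iT_i^Tz_{k+i}$. Since $z^{K_0}=Tz^K$, stationarity gives
$$J(K_*)=E\{z_k^Tz_k^{K_0}\}=E\{w_k^Tz_k^K\}\le\big(E\|w_k\|^2\,J(K)\big)^{1/2}. \tag{15}$$
Expand $TT^*=\sum_j\Gamma_j\zeta^j$. Direct multiplication gives
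$$\Gamma_0=I+\hat CY\hat C^T,\qquad\Gamma_j=\hat CF_0^{j-1}(K-K_0+F_0Y\hat C^T)\quad(j\ge1).$$
The coefficients $\Gamma_j$, $j\ge1$, have the form that appears in (14). Therefore
$$E\|w_k\|^2=\operatorname{tr}(\Gamma_0h_0)+2\sum_{j\ge1}\operatorname{tr}(\Gamma_j^Th_j)=\operatorname{tr}(\Gamma_0h_0)\le\|\Gamma_0\|J(K_*).$$
Substituting this in (15) proves (10).

*Compactness.* We claim that each set $\{K\in\mathcal S:\int\|T_{K,K_0}\|_F^2\le c\}$ is compact. The first $n+1$ Taylor coefficients of $T_{K,K_0}^{-1}$ are polynomials in those of $T_{K,K_0}$. So $\hat CF_0^{j-1}(K-K_0)$ is bounded for $j\le n$, and $K$ is bounded by observability.

At a limit point $\bar K$, the rational function $T_{\bar K,K_0}$ has square-summable Taylor coefficients. It therefore has no pole in the closed disc. Its determinant is $\det(I-\zeta F_0)/\det(I-\zeta F_{\bar K})$, so $\bar K\in\mathcal S$. This proves the claim.

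*Existence.* Replace $\Phi_{K_0}$ by $t\Phi_{K_0}+(1-t)I$, $0\le t\le1$, and let $f_t(K)$ be the resulting left side of (7). These densities are uniformly bounded above and below. By (9) and the claim, the zeros of all the maps $f_t$ lie in one compact subset of the open set $\mathcal S$.

At $t=0$, (9) gives $p+\sum_{j\ge1}\|\hat CF_K^{j-1}(K_0-K)\|_F^2\le p$ at any zero. So $K_0$ is the only zero. The derivative of $f_0$ there is
$$\Delta\mapsto-\sum_{j\ge0}(\hat CF_0^j)^T\hat CF_0^j\Delta,$$
which is invertible. The Brouwer degree is thus $\pm1$, and by homotopy invariance $f_1$ has a zero. ∎

### F. Proof of Theorem 2

Under (11), both (6) and (7) with $K_0=K_d$ are equivalent to $h_1=\dots=h_\ell=0$. So Theorem 1 gives existence and (12).

If $\hat C=I$, then $K_d=\hat A$ and $D_1=-F_K$. If $p=1$, then $D_K=c_K$. The $j$th coefficient of $c_K$ has modulus at most $\binom nj$, and $\sum_j\binom nj^2=\binom{2n}n$. This proves (13).

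*Sharpness.* Fix $K\in\mathcal S$, and write $D=D_K$, $\kappa=\kappa(K)$ and $DD^*=\sum_{|j|\le\ell}\Gamma_j\zeta^j$. Take a real unit vector $v$ with $\Gamma_0v=\kappa v$, and define
$$D_*=I+\kappa^{-1}\sum_{j=1}^\ell(\Gamma_j+\Gamma_{j-\ell-1})vv^T\zeta^j.$$
Then
$$D_*v=\kappa^{-1}DD^*v\qquad\text{whenever }\zeta^{\ell+1}=1. \tag{16}$$
With $\gamma(\zeta)=\sum_{j=1}^\ell(v^T\Gamma_jv)\zeta^j$, we have
$$\kappa\det D_*=\kappa+\gamma(\zeta)+\zeta^{\ell+1}\gamma(1/\zeta).$$
On the circle, $\kappa+2\operatorname{Re}\gamma=\|D^*v\|^2>0$. Hence $\kappa+\gamma$ has positive real part on the closed disc, and $|\kappa+\gamma|>|\gamma|$ on the circle. By Rouché's theorem, $\det D_*$ has no zero in the closed disc. By Appendix A, $D_*=D_{K_*}$ for some $K_*\in\mathcal S$.

For $0<r<1$, use Appendix A to choose a plant with
$$\Phi_{K_*}=\frac{1-r^2}{|1-r\zeta^{\ell+1}|^2}\,vv^T+(1-r)I.$$
Lags $1,\dots,\ell$ vanish, so $K_*$ is self-consistent. As $r\to1$, we have $J(K_*)\to1$, and the scalar factor tends weakly to the uniform measure on the $(\ell+1)$th roots of unity. Since $z^K=D^{-1}D_*z^{K_*}$, (16) gives
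$$J(K)\to\frac1{\ell+1}\sum_{\zeta^{\ell+1}=1}\kappa^{-2}\|D^*v\|^2=\frac1\kappa.$$
So (12) is sharp. For (13), take $c_K=(1+\rho\zeta)^n$ and let $\rho\uparrow1$. ∎

### G. Proof of Theorem 3

Let $\mathcal C=\{\varphi_N:N\in\mathcal N\}$. By observability, $e\mapsto\hat C\operatorname{adj}(I-\zeta\hat A)e$ maps $\mathbb R^n$ onto the real polynomials of degree below $n$. The Fejér–Riesz theorem then identifies $\mathcal C$:

- For $\mathcal N_0$, it consists of the sums $R|a|^2+\psi$, where $R\ge0$ and $\psi\ge0$ is a cosine polynomial of degree below $n$.
- For $\mathcal N_1$, it consists of all nonnegative cosine polynomials of degree at most $n$.

Both cones are closed and contain $1$.

A point $\bar g$ of a convex cone is nearest to $h$ exactly when $h-\bar g$ is orthogonal to $\bar g$ and has nonpositive inner product with the whole cone. For $\bar g=(\sigma^2,0,\dots,0)$, orthogonality means $\sigma^2=h_0$. So $K$ is self-consistent exactly when $|c_K|^2\in\mathcal C$ and
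$$\sum_{j=1}^{L-1}h_j(K)\,g_j(K,N)\le0\qquad\text{for all }N\in\mathcal N. \tag{17}$$

*1) Existence.* For $\varphi>0$, define the linear functional
$$\Lambda_\varphi(\psi)=\sum_{j=1}^{L-1}\Big(\int\zeta^j\frac\Psi\varphi\Big)\Big(\int\zeta^j\frac\psi\varphi\Big),$$
and note that $\Lambda_\varphi(\varphi)=0$. For $0<\epsilon\le1$, the set $\mathcal C^\epsilon=\{\varphi\in\mathcal C:\int\varphi=1,\ \varphi\ge\epsilon\}$ is nonempty, compact and convex. A variational inequality with a continuous map on such a set has a solution [16]. So some $\varphi_\epsilon\in\mathcal C^\epsilon$ has $\Lambda_{\varphi_\epsilon}\le0$ on $\mathcal C^\epsilon$. For each strictly positive $\psi\in\mathcal C$, it follows that
$$\Lambda_{\varphi_\epsilon}(\psi)\le0\qquad\text{for all small }\epsilon. \tag{18}$$
Let $\varphi_\epsilon\to\varphi$ along a sequence $\epsilon\to0$. If $\varphi>0$, then $\Lambda_\varphi\le0$ on $\mathcal C$. The gain determined by $\varphi$ then satisfies (17), as required.

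Suppose instead that $\varphi$ has a nonempty zero set $Z$ on the circle. Then $|Z|\le n$ and $\int1/\varphi_\epsilon\to\infty$. Along a subsequence, the probability measures proportional to $1/\varphi_\epsilon$ converge to a measure $\mu$ on $Z$. Let $l_s$, $s\in Z$, be the Lagrange polynomials of $Z$. For $0<\eta<\min\Psi$, put
$$\psi=\eta+\sum_{s\in Z}(\Psi(s)-\eta)|l_s|^2.$$
This is a positive cosine polynomial of degree below $n$, and it equals $\Psi$ on $Z$. Divide (18) by $(\int1/\varphi_\epsilon)^2$ and pass to the limit. The result is
$$\sum_{j=1}^{L-1}\Big|\int\zeta^j\Psi\,d\mu\Big|^2\le0.$$
So the moments $1,\dots,n$ of $\Psi\,d\mu$ vanish. Integrating $\prod_{s\in Z}(1-\bar s\zeta)$, which is zero on $Z$, now gives $\int\Psi\,d\mu=0$. This contradicts $\Psi>0$.

*2) Upper bound.* Now let $\mu$ be the probability measure with density $\Phi_{K_*}/J(K_*)$, and put $\rho_j=\int\zeta^jd\mu$. The vectors below are indexed by $j=1,\dots,L-1$.

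Let $\lambda$ be an eigenvalue of $F_{K_*}$. By observability it has an eigenvector $v$ with $\hat Cv=1$. The choice $Q=(1-|\lambda|^2)\operatorname{Re}(vv^*)$, $S=0$, $R=0$ belongs to both cones, and it gives $g_j=\operatorname{Re}\lambda^j$. By (17),
$$\operatorname{Re}\sum_{j=1}^{L-1}\rho_j\lambda^j\le0. \tag{19}$$
Let $\lambda(\zeta)$ be an eigenvalue nearest to $\zeta$, and put
$$\delta=\int|\zeta-\lambda(\zeta)|\,d\mu,\qquad q_j=\int\lambda(\zeta)^jd\mu.$$
Then $|q_j-\rho_j|\le j\delta$, and (19) gives $\operatorname{Re}\langle\rho,q\rangle\le0$. Hence
$$\|\rho\|\le\|\rho-q\|\le\delta\sqrt{L^3/3}.$$
Next move each eigenvalue to a nearest point of the circle, and let $\tilde q_j$ be the corresponding moments. Distances to $\zeta$ at most double, so $|\tilde q_j-\rho_j|\le2j\delta$. Therefore $\|\tilde q\|^2\le3\delta^2L^3$.

The $\tilde q_j$ are moments of a probability measure with at most $n$ atoms on the circle. Its $L\times L$ Toeplitz matrix is positive semidefinite, with trace $L$ and rank at most $n$. Its squared Frobenius norm is thus at least $L^2/n$, and it is at most $L+2L\|\tilde q\|^2$. It follows that
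$$\delta^2\ge\frac{L-n}{6nL^3}.$$
Finally, $|c_{K_*}(\zeta)|\ge|\zeta-\lambda(\zeta)|^n$ and $|c_K|\le2^n$ on the circle. By Jensen's inequality,
$$\frac{J(K)}{J(K_*)}=\int\frac{|c_{K_*}|^2}{|c_K|^2}\,d\mu\ge4^{-n}\delta^{2n}\ge\Big(\frac{L-n}{24nL^3}\Big)^n.$$

*3) Lower bound.* Put $m=L-1$, $\theta=\pi(n+1)/m$ and $\lambda_k=e^{i\pi(2k-n-1)/m}$ for $k=1,\dots,n$. The $\lambda_k$ are distinct and closed under conjugation. Each $\lambda_ke^{\pm i\theta}$ is an $m$th root of unity other than $1$, so
$$\sum_{j=1}^m\lambda_k^j\cos j\theta=0. \tag{20}$$
For $0<r<1$, take an observable model whose eigenvalues are $r\lambda_k$, and let $K_*=0$. Set $h_j=r^j\cos j\theta+e_j$, with $e_j=0$ for $j>n$. Choose $e_1,\dots,e_n$ to solve
$$\sum_{j=1}^m(r\lambda_k)^jh_j=0,\qquad k=1,\dots,n.$$
This Vandermonde system has a unique solution. It is real, and by (20) it tends to zero as $r\to1$. With $e_0=2\sum_{j\ge1}|e_j|$, the sequence $h_j$ has a positive rational density, so it comes from a stable plant.

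Testing (6) against the eigenvectors of $\hat A$ shows that (6) holds. The minimizer found in Appendix C is $N=\operatorname{diag}(0,h_0)\in\mathcal N_0$. So $K_*$ is self-consistent for both cones. As $r\to1$,
$$\frac{J(K_d)}{J(K_*)}\to\prod_{k=1}^n|1-\lambda_ke^{i\theta}|^2=\prod_{k=1}^n4\sin^2\frac{\pi k}m<\Big(\frac{2\pi}m\Big)^{2n}(n!)^2.\qquad∎$$

### H. Proof of Theorem 4

Self-consistency here means $h_1(K_*)=0$, which is invariant under a change of coordinates. So assume $R=I$. For a stationary process $\xi$, write $|\xi|_W^2=E\{\xi_k^TW\xi_k\}$ and $|\xi|=|\xi|_I$. Put $s=\operatorname{tr}P_{K_*}$ and $\epsilon=\operatorname{tr}P_K$, and note that $\beta\ge1$.

*The competitor.* Define $b$ and $V$ by $b_{k+1}=F_Kb_k+d_k$ and $V=F_KVF_K^T+KK^T$. Assumption 3 gives $\epsilon=|b|^2+\operatorname{tr}V$. In particular, $|d|\le2\beta\sqrt\epsilon$.

*The self-consistent filter.* Its error $e$ and its innovation $z=e+\nu$ satisfy
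$$e_{k+1}=\hat Ae_k+d_k-K_*z_k=F_{K_*}z_k+d_k-\hat A\nu_k. \tag{21}$$
From $h_1=0$ we get $E\{e_{k+1}z_k^T\}=0$. Since $E\{e_{k+1}\nu_k^T\}=-K_*$, this gives $E\{e_{k+1}e_k^T\}=K_*$. Correlating the two forms of (21) with $e_{k+1}$ yields
$$P_{K_*}=\hat AK_*^T+E\{d_ke_{k+1}^T\},\qquad s\le|d-\hat A\nu|^2\le4\beta^2\epsilon+n\beta^2. \tag{22}$$

Suppose that $s>400n\beta^6\epsilon$. Then (22) gives $s<2n\beta^2$. So $\lambda=s/(32n\beta^2)$ lies in $(0,1/16)$, and $\epsilon/\lambda<0.08\beta^{-4}$. Define
$$W=\lambda\sum_{j\ge0}(1-\lambda)^j(\hat A^j)^T\hat A^j,\qquad W'=\hat A^TW\hat A.$$
These matrices satisfy $\|W\|,\|W'\|\le\beta^2$, $W-W'=\lambda(I-W')$ and $W'\preceq2W$. Put $g=\|W^{1/2}K_*\|_F$ and $\gamma=\|W^{1/2}K\|_F$.

*The competing gain is small.* The Lyapunov equation for $V$ gives
$$\gamma^2=\operatorname{tr}[(W-F_K^TWF_K)V]\le\operatorname{tr}[(W-W')V]+2\operatorname{tr}(K^TW\hat AV)\le\lambda\epsilon+2\beta\epsilon\gamma.$$
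Hence $\gamma\le\sqrt{\lambda\epsilon}+2\beta\epsilon\le\lambda/2$.

*An energy inequality.* The difference $\delta=e-b$ satisfies
$$\delta_{k+1}+K_*z_k=\hat A\delta_k+Kb_k.$$
Take squared $W$-norms of both sides. We have $\operatorname{cov}z\succeq I$ and $E\{\delta_{k+1}z_k^T\}=-E\{b_{k+1}e_k^T\}$. So the left side is at least
$$|\delta|_W^2+g^2-2\beta g\sqrt{\epsilon s}\ \ge\ |\delta|_W^2+\tfrac12g^2-2\beta^2\epsilon s.$$
The right side is at most $|\delta|_{W'}^2+2\beta\gamma\sqrt\epsilon\,|\delta|+\gamma^2\epsilon$. Therefore
$$\lambda|\delta|^2+\tfrac12g^2\le\lambda|\delta|_{W'}^2+2\beta^2\epsilon s+\lambda\beta\sqrt\epsilon\,|\delta|+\tfrac14\lambda^2\epsilon. \tag{23}$$
By (22) and $\|W^{1/2}\hat A\|_F\le\beta\sqrt n$,
$$|\delta|_{W'}^2\le4\operatorname{tr}(WP_{K_*})+2\beta^2\epsilon\le4\beta\sqrt n\,g+8\beta^3\sqrt{\epsilon s}+2\beta^2\epsilon.$$
Also $4\lambda\beta\sqrt n\,g\le\frac12g^2+\frac14\lambda s$. Substitute these two bounds in (23) and divide by $\lambda s$:
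$$\frac{|\delta|^2}s\le\frac14+8\beta^3\sqrt{\frac\epsilon s}+\frac{2\beta^2\epsilon}s+\frac{2\beta^2\epsilon}\lambda+\frac{\beta\sqrt\epsilon\,|\delta|}s+\frac{\lambda\epsilon}{4s}.$$
Since $\sqrt{\epsilon/s}<1/(20\beta^3)$, we have $0.95\le|\delta|/\sqrt s\le1.05$. The left side thus exceeds $0.9$. The right side is at most
$$0.25+0.4+0.005+0.16+0.053+0.001<0.87.$$
This contradiction proves the theorem. ∎
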